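# Sparse and debiased Huber regression in distributed data with heavy-tailed covariates: two moments suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased estimators for distributed high-dimensional regression can tolerate heavy-tailed errors, but their theory asks for light-tailed covariates and usually for a sparse precision matrix. We remove both requirements, which answers a question of Ma, Gao, Wang and Lian (2025). Each site computes bounded balancing weights, the weighted Huber scores are averaged, and the result is thresholded. Assume that the covariates and errors have bounded variances and that no covariate is close in $L^1$ to the span of the others. With $N$ observations, $p$ covariates, sparsity $s$ and $M\lesssim N/(s^2\log p)$ sites, the $\ell_\infty$ error is of order $\sqrt{\log p/N}$ with probability $1-1/p$. Every coefficient has an asymptotically exact confidence interval when $M=o\{N/(s^2\log^2p)\}$. The errors may be heteroskedastic and the sites may have different distributions. If the covariates have only $q\in(1,2]$ moments, the same rate holds with order $s^{q/(q-1)}\log p$ observations per site. Lower bounds show that the rate is optimal and that, for boundedly many sites, this sample size is necessary.

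*Key words and phrases:* Asymptotic normality; bounded influence; heavy-tailed covariates; minimax lower bound; multi-round; thresholding.

## 1. Introduction

Large regression data sets are often held by several sites that cannot pool their records. Two strategies are in common use. Aggregation averages local debiased estimators after one round of communication (Lee et al., 2017; Battey et al., 2018), and is as accurate as a pooled analysis when the sites are few. Multi-round methods exchange gradients and permit many more sites (Jordan et al., 2019). Yu et al. (2021) and Tu et al. (2023) combined them with debiasing.

Data from many sources also tend to have heavy tails. Heavy-tailed errors can be handled by adaptive Huber regression (Sun et al., 2020), by its distributed version (Luo et al., 2022), or by quantile methods (Chang et al., 2026). The work closest to ours is Ma et al. (2025). Their multi-round debiased Huber estimator has $\ell_\infty$ error $O_p(\sqrt{\log p/N})$ when $M=o\{N/(s^2\log p)\}$. It is asymptotically normal when $M=o\{N/(s^2\log^2p)\}$ and the errors have a third moment. They assume bounded covariates, bounded nodewise regression functions and a sparse precision matrix, and they leave sub-Gaussian and heavy-tailed covariates as an open problem.

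Heavy-tailed covariates are difficult even at one site. Basis pursuit can fail at the usual sample size unless the number of moments grows with $p$ (Lecué and Mendelson, 2017), and the truncation method of Fan et al. (2021) uses fourth moments. Voltarelli and Oliveira (2026) recently relaxed the tail assumptions of the debiased lasso for a single sample. The obstacle below four moments is that the usual debiasing weight is a linear function of the covariates, so its product with a covariate may have infinite variance. We know of no earlier result, distributed or not, that gives the optimal $\ell_\infty$ rate and coordinatewise inference in exponentially high dimension from two moments of the covariates.

In this paper we use weights that are bounded and nonlinear in the covariates. There are three stages.

- **(i)** Each site computes, once, bounded weights that nearly invert its truncated design.
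- **(ii)** The sites correct the current estimate with weighted Huber scores, and the corrections are averaged.
- **(iii)** The average is hard-thresholded. Stages (ii) and (iii) can be repeated, with the threshold and the Huber parameter decreasing together.

The main results are Theorems 3 and 4. The table compares their finite-variance case, and that of the one-round Theorems 1 and 2, with Ma et al. (2025).

| | Ma et al. (2025) | This paper |
|---|---|---|
| Covariates | bounded, with bounded kurtosis | bounded variances, Condition (A2) |
| Precision matrix | sparse, with bounded nodewise regressions | may be dense |
| Errors | independent of the covariates; three moments for inference | heteroskedastic; two moments |
| Sites | identically distributed | may differ |
| $\ell_\infty$ rate, one round | $\sqrt{\log p/N}+s^{3/2}M\log p/N$ | $\sqrt{\log p/N}+sM\log p/N$ |
| $\ell_\infty$ rate, several rounds | $\sqrt{\log p/N}$, in probability | the same rate and range of $M$, with exponential tails |

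The theorems also cover infinite variances, and Theorem 5 gives lower bounds.

Several ingredients are borrowed. Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Our program for the weights is a variant of those of Javanmard and Montanari (2014) and Athey et al. (2018), and its population version is related to bounded-influence regression (Krasker, 1980). Truncation of the covariates follows Fan et al. (2021). Iterative thresholding with decreasing thresholds appears in Maleki (2009) and Ndaoud (2020). What is new is that a bound on the weights makes the program feasible under very weak moment conditions, and makes the whole distributed iteration contract on a single event, without sample splitting.

Section 2 treats the aggregated estimator. Section 3 treats the multi-round estimator and its optimality, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

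## 2. Sparse and debiased estimator via aggregation

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for vector norms, $\|\cdot\|_0$ for the number of nonzero entries, and $e_j$ for the $j$th unit vector. The Huber loss is $\ell_\tau$. Its derivative is $\psi_\tau(z)=\max\{-\tau,\min(z,\tau)\}$, with $\psi_\infty(z)=z$. Hard-thresholding is defined by $\mathcal T_\nu(b)_j=b_jI(|b_j|>\nu)$.

### 2.1 Bounded balancing weights

We observe independent pairs from the model
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,N,$$
where $x_i\in\mathbb R^p$, $p\ge3$, may include an intercept. Let $S$ be the support of $\beta^*$. Site $m$ holds the $n=N/M$ observations indexed by $\mathcal I_m$. These are identically distributed, with a law that may depend on $m$.

The method uses the constants $q,r\in(1,2]$, $\sigma$ and $K$ of Section 2.3, a failure probability $\alpha\in(0,1)$, and a contraction factor $\rho\in(0,1/2]$. Put $q'=q/(q-1)$ and
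$$L=\log\frac{6Mp^2}{\alpha},\qquad R=\Big(\frac nL\Big)^{1/q},\qquad \mu=\Big(\frac Ln\Big)^{1/q'}=R^{1-q}=\frac{RL}{n}.$$
For $k\in\{n,N\}$, put
$$a_k=26K\sigma\Big(\frac Lk\Big)^{1-1/r},\qquad \tau_k(\nu)=\frac{k\nu}{26KL}.$$

Let $\tilde x_i$ have entries $\tilde x_{il}=\psi_R(x_{il})$. For each $j$, site $m$ obtains $(\hat u_{ij})_{i\in\mathcal I_m}$ by solving
$$\min\sum_{i\in\mathcal I_m}u_i^2\quad\text{subject to}\quad \max_i|u_i|\le K,\qquad \Big\|\frac1n\sum_{i\in\mathcal I_m}u_i\tilde x_i-e_j\Big\|_\infty\le4K\mu. \tag{2.1}$$
If this quadratic program is infeasible, the weights are set to zero. Its dual is the Huber lasso problem of minimizing
$$n^{-1}\sum_{i\in\mathcal I_m}\ell_K(\tilde x_i^\top\theta)-\theta_j+4K\mu\|\theta\|_1 .$$
Thus (2.1) takes the place of a nodewise lasso. The weights depend only on the covariates and never leave the site.

With $\hat u_i=(\hat u_{i1},\dots,\hat u_{ip})^\top$, define the debiasing map
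$$D_m(b,\tau)=b+\frac1n\sum_{i\in\mathcal I_m}\hat u_i\,\psi_\tau(y_i-x_i^\top b). \tag{2.2}$$
The residuals in (2.2) use the untruncated covariates.

### 2.2 Thresholding the aggregated debiased estimator

Each site first computes a pilot without communication. It starts from $b=0$ and $\nu=a_n+Kn^{-1}\sum_{i\in\mathcal I_m}|y_i|$. While $\nu>3a_n$, it performs the two updates
$$\nu\leftarrow a_n+\rho\nu,\qquad b\leftarrow\mathcal T_\nu\{D_m(b,\tau_n(\nu))\}. \tag{2.3}$$
Since $\rho\le1/2$, this stops after logarithmically many steps. Call the output $\hat\beta_m$.

Let $\nu_1=a_N+3\rho a_n$. The aggregated debiased estimator is
$$\bar\beta^{\mathbf d}=\frac1M\sum_{m=1}^MD_m\{\hat\beta_m,\tau_N(\nu_1)\},$$
and its sparse version is $\mathcal T_{\nu_1}(\bar\beta^{\mathbf d})$.

For confidence intervals we leave the residuals untruncated, which the bounded weights allow. Given inputs $b_1,\dots,b_M$, define
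$$\check\beta=\frac1M\sum_{m=1}^MD_m(b_m,\infty),\qquad \widehat{\mathrm{se}}_j^{\,2}=\frac1{N^2}\sum_{m=1}^M\sum_{i\in\mathcal I_m}\hat u_{ij}^2(y_i-x_i^\top b_m)^2. \tag{2.4}$$
With $b_m=\hat\beta_m$, all these quantities need one message of $3p$ numbers from each site.

### 2.3 Theoretical results

**(A1)** For every $i$, $E(\varepsilon_i\mid x_i)=0$ and $E|\varepsilon_i|^r\le\sigma^r$.

**(A2)** For every $i$: (i) $\max_lE|x_{il}|^q\le1$; (ii) $E|x_i^\top v|\ge\|v\|_\infty/K$ for all $v\in\mathbb R^p$.

**(A3)** $\|\beta^*\|_0\le s$ for an integer $s\ge1$, and $104Ks\mu\le\rho\le1/2$.

**(A4)** $r=2$. For a fixed $\sigma_0>0$ and a fixed function $\omega$ with $\omega(c)\to0$ as $c\to\infty$, almost surely
$$E(\varepsilon_i^2\mid x_i)\ge\sigma_0^2,\qquad E\{\varepsilon_i^2I(|\varepsilon_i|>c)\mid x_i\}\le\omega(c).$$

Condition (A2)(i) fixes the scale of the covariates. Condition (A2)(ii) says that each covariate is at $L^1$ distance at least $1/K$ from the span of the others. Together they imply $K\ge1$. Condition (A3) holds with $\rho=1/2$, a choice that does not require knowing $s$, whenever
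$$n\ge(208Ks)^{q/(q-1)}L. \tag{2.5}$$
Condition (A4) is used only for confidence intervals. It holds if the errors are independent of the covariates and have a fixed law with positive finite variance.

**Remark 1.** The conditions of Ma et al. (2025) imply ours with $q=r=2$ and fixed $K$, for large $N$ and after the covariates are rescaled by a constant. Let $\Omega=\{E(x_ix_i^\top)\}^{-1}$ and $w_{ij}=(\Omega x_i)_j$. This is $\Omega_{jj}$ times the nodewise residual, so their (C2) and (C3) give $|w_{ij}|\le K$ for a constant $K$. Hence
$$|v_j|=|E(w_{ij}x_i^\top v)|\le KE|x_i^\top v|.$$

Our conditions cover much more.

- If $\{E(x_i^\top v)^2\}^{1/2}\le\kappa E|x_i^\top v|$ for all $v$, the same identity gives (A2)(ii) with $K=\kappa\max_j\Omega_{jj}^{1/2}$. This includes sub-Gaussian designs.
- For an intercept together with independent centered covariates, Jensen's inequality gives (A2)(ii) with $K=2/\min_jE|x_{ij}|$. This includes Student and centered Pareto covariates of infinite variance.

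In asymptotic statements, $p\to\infty$, $\alpha=1/p$ and, as in Ma et al. (2025), $\log M=O(\log p)$. Then $L\asymp\log p$. The constants $q,r,\sigma$ are fixed, whereas $K$ may grow unless stated otherwise.

**Theorem 1.** *Under (A1)–(A3), with probability at least $1-\alpha$,*
$$\|\bar\beta^{\mathbf d}-\beta^*\|_\infty\le\nu_1=a_N+3\rho a_n .$$
*On the same event, $\mathcal T_{\nu_1}(\bar\beta^{\mathbf d})$ is supported in $S$, and its $\ell_\infty$ and $\ell_2$ errors are at most $2\nu_1$ and $2\sqrt s\,\nu_1$.*

**Remark 2.** Take $q=r=2$, fixed $K$ and $\rho=104Ks\mu$. The bound is then of order
$$\sqrt{\log p/N}+sM\log p/N$$
for all coefficients, including the intercept. Theorem 1 of Ma et al. (2025) has $s^{3/2}$ in place of $s$ and needs a third moment for the intercept. Our order is the one obtained by Lee et al. (2017) for sub-Gaussian data.

**Theorem 2.** *Assume (A1)–(A4) and $K^{1+q'/2}s\mu\sqrt{ML}\to0$, and take $b_m=\hat\beta_m$ in (2.4).*

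*(a) Uniformly in $j$, $\check\beta_j-\beta_j^*=N^{-1}\sum_{i=1}^N\hat u_{ij}\varepsilon_i+o_p(N^{-1/2})$.*

*(b) For any sequence of indices $j$, $(\check\beta_j-\beta_j^*)/\widehat{\mathrm{se}}_j\xrightarrow{d}N(0,1)$.*

*(c) If $K$ is fixed, then $\max_j|\check\beta_j-\beta_j^*|/\widehat{\mathrm{se}}_j\le\{1+o_p(1)\}\sqrt{2\log p}$.*

For $q=2$ and fixed $K$, the growth condition is $M=o\{\sqrt N/(s\log p)\}$. This allows $\sqrt s$ times as many sites as Theorem 2 of Ma et al. (2025). Part (b) justifies the usual normal interval, and part (c) gives a simultaneous band with the Gaussian constant. The next result shows that bounding the weights need not lengthen the intervals.

**Corollary 1.** *In Theorem 2, let $q=2$, let the sites have a common distribution, and let $E(\varepsilon_i^2\mid x_i)=\sigma_\varepsilon^2$. Suppose that one of the following holds:*

*(i) $|w_{ij}|\le K$ almost surely;*

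*(ii) $K\to\infty$, $\Omega_{jj}=O(1)$, and the variables $(x_i^\top v)^2/E(x_i^\top v)^2$ are uniformly integrable over $v\neq0$ and $N$.*

*Then $N\,\widehat{\mathrm{se}}_j^{\,2}\le\{1+o_p(1)\}\sigma_\varepsilon^2\Omega_{jj}$.*

The quantity $\sigma_\varepsilon^2\Omega_{jj}$ is the limiting variance in Ma et al. (2025), whose setting falls under case (i). In case (ii), $K$ may diverge arbitrarily slowly.

## 3. Sparse and debiased estimator via multi-round communication

### 3.1 Thresholding the multi-round debiased estimator

Let $\tilde\beta^{\mathbf d[1]}=\bar\beta^{\mathbf d}$ and $\tilde\beta^{[1]}=\mathcal T_{\nu_1}(\bar\beta^{\mathbf d})$. For $t\ge2$, define
$$\nu_t=a_N+\rho\nu_{t-1},\qquad \tilde\beta^{\mathbf d[t]}=\frac1M\sum_{m=1}^MD_m\{\tilde\beta^{[t-1]},\tau_N(\nu_t)\},\qquad \tilde\beta^{[t]}=\mathcal T_{\nu_t}(\tilde\beta^{\mathbf d[t]}).$$
In each round a site receives one sparse vector and returns $p$ numbers. No further optimization problem is solved. Put
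$$T=\max\Big\{1,\Big\lceil\frac{(1-1/r)\log M}{\log(1/\rho)}\Big\rceil\Big\}.$$

### 3.2 Theoretical results

**Theorem 3.** *Under (A1)–(A3), with probability at least $1-\alpha$, the following hold for all $t\ge1$:*
$$\|\tilde\beta^{\mathbf d[t]}-\beta^*\|_\infty\le\nu_t\le2a_N+3\rho^ta_n,$$
$$\operatorname{supp}(\tilde\beta^{[t]})\subseteq S,\qquad\|\tilde\beta^{[t]}-\beta^*\|_\infty\le2\nu_t,\qquad\|\tilde\beta^{[t]}-\beta^*\|_2\le2\sqrt s\,\nu_t .$$
*In particular, for all $t\ge T$,*
$$\|\tilde\beta^{\mathbf d[t]}-\beta^*\|_\infty\le\nu_t\le130K\sigma\Big\{\frac{\log(6Mp^2/\alpha)}{N}\Big\}^{1-1/r}.$$

**Remark 3.** For $q=r=2$ and fixed $K$, Theorem 3 gives the rates in Theorems 4 and 6 of Ma et al. (2025) whenever $M\le cN/(s^2\log p)$ for a small constant $c$. The number of rounds is $O(1+\log M)$. With $\rho=104Ks\mu$, it is bounded as soon as $n/(s^2\log p)$ exceeds a fixed positive power of $M$. The moment index $q$ of the covariates enters the sample size (2.5) but not the rate, which depends on the moment index $r$ of the errors.

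**Theorem 4.** *Assume (A1)–(A4) and $K^{1+q'/2}s\mu\sqrt L\to0$. Take $b_m=\tilde\beta^{[T]}$ for all $m$ in (2.4). Then conclusions (a)–(c) of Theorem 2 hold. Corollary 1 also holds for this estimator.*

**Remark 4.** For $q=2$ and fixed $K$, the growth condition is $M=o\{N/(s^2\log^2p)\}$. This is the range in Theorem 5 and Corollary 2 of Ma et al. (2025), now without bounded covariates, a sparse precision matrix or a third moment. For $q<2$, the intervals remain valid although the covariance matrix need not exist.

### 3.3 Optimality

Let $\mathcal P$ be the class of models with identically distributed observations that satisfy (A1), (A2) and $\|\beta^*\|_0\le s$. The estimators below may use the pooled data.

**Theorem 5.** *Let $\alpha\le1/4$, $K\ge8$ and $p\ge3s$, and let $\hat\beta$ be any estimator.*

*(a) If $N\ge\log(p/\alpha)$, then under some model in $\mathcal P$,*
$$P\Big[\|\hat\beta-\beta^*\|_\infty\ge\frac{K\sigma}8\Big\{\frac{\log(p/\alpha)}N\Big\}^{1-1/r}\Big]>\alpha .$$

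*(b) If $N\le\frac18(Ks/4)^{q/(q-1)}\log(\lfloor p/s\rfloor/\alpha)$, then for every $h>0$ there is a noiseless model in $\mathcal P$ under which $P(\|\hat\beta-\beta^*\|_\infty\ge h)>\alpha$.*

**Remark 5.** When $\log M=O(\log p)$, part (a) shows that the final bound in Theorem 3 has the optimal order in $K,\sigma,p,\alpha$ and $N$. When $M$ is bounded and $s\le p^{1-c}$ for a fixed $c>0$, part (b) shows that (2.5) is necessary, up to a constant factor, for any finite error bound over $\mathcal P$. We do not prove that (2.5) is necessary when $M$ diverges.

## 4. Conclusion

Bounded balancing weights extend distributed debiased Huber regression to covariates with two moments, with no loss in the order of the error, the number of sites or the communication cost. Below two moments the rate is unchanged, and the required sample size grows from $s^2\log p$ to $s^{q/(q-1)}\log p$.

Our results are theoretical. The numerical constants have not been optimized, and the tuning uses bounds on the moments and on $K$. Data-driven tuning is left for future work, as is attaining the variance of a pooled analysis when the sites have different designs.

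## Supplementary Material

### S1. Auxiliary lemmas

We use two forms of Bernstein's inequality for independent variables $Y_i$. Each conclusion fails with probability at most $2e^{-L}$:
$$|Y_i|\le A,\quad \sum EY_i^2\le A^2L\quad\Longrightarrow\quad\Big|\sum(Y_i-EY_i)\Big|\le3AL, \tag{S.1}$$
$$0\le Y_i\le A,\quad \sum EY_i\le AL\quad\Longrightarrow\quad\sum Y_i\le4AL. \tag{S.2}$$
In (S.1), the Bernstein exponent is at least $9A^2L^2/\{2(A^2L+2A^2L)\}\ge L$. Statement (S.2) follows from (S.1).

**Lemma 1.** *Under (A2), for each $m$ and $j$ there is a function $u$ with $|u|\le K$ and $E\{u(x_i)x_i\}=e_j$ for $i\in\mathcal I_m$. Among these functions there is one, $u^*_{mj}$, that minimizes $Eu(x_i)^2$.*

*Proof.* By (A2)(ii), the map $x_i^\top v\mapsto v_j$ is a well-defined linear functional of norm at most $K$ on a subspace of $L^1$ of the law of $x_i$. By the Hahn–Banach theorem it extends to all of $L^1$ with the same norm, so it is represented by a function $u$ with $|u|\le K$. The set of such functions is convex, and it is closed in $L^2$ by dominated convergence. It therefore has an element of least $L^2$ norm. ∎

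Write $u^*_{ij}=u^*_{mj}(x_i)$ for $i\in\mathcal I_m$. A *group* $\mathcal J$ is either one set $\mathcal I_m$ or the whole sample, and $k\in\{n,N\}$ denotes its size. Put
$$\tau^0_k=\sigma(k/L)^{1/r}=\tau_k(a_k),\qquad H_k=\frac{s\mu k}{L}\ge sR,\qquad G_i=\sum_{l\in S}|x_{il}-\tilde x_{il}|.$$
Since $E|x_{il}-\tilde x_{il}|\le R^{1-q}=\mu$, we have $EG_i\le s\mu$.

**Lemma 2.** *Under (A1)–(A3), there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $(u^*_{ij})_{i\in\mathcal I_m}$ is feasible for (2.1) for all $m$ and $j$, and on which every group satisfies*
$$\sum_{i\in\mathcal J}\min(G_i,H_k)\le4H_kL,\qquad \sum_{i\in\mathcal J}I(|\varepsilon_i|>\tau_k^0)\le4L, \tag{S.3}$$
$$\Big\|\sum_{i\in\mathcal J}\hat u_i\psi_{\tau_k^0}(\varepsilon_i)\Big\|_\infty\le10K\tau_k^0L. \tag{S.4}$$

*Proof.* Fix $m,j,l$ and let $Y_i=u^*_{ij}\tilde x_{il}$ for $i\in\mathcal I_m$. Then $|Y_i|\le KR$ and
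$$\sum EY_i^2\le nK^2R^{2-q}=(KR)^2L,\qquad |EY_i-I(j=l)|\le K\mu .$$
By (S.1), the average of the $Y_i$ is within $K\mu+3KRL/n=4K\mu$ of $I(j=l)$. This gives feasibility.

Both bounds in (S.3) follow from (S.2), because $\sum_{\mathcal J}EG_i\le H_kL$ and $P(|\varepsilon_i|>\tau_k^0)\le L/k$.

For (S.4), let $g_i=\min\{1,E(|\varepsilon_i|^r\mid x_i)/(\tau^0_k)^r\}$. Then $\sum_{\mathcal J}Eg_i\le L$, so (S.2) gives $\sum_{\mathcal J}g_i\le4L$. Since $E(\varepsilon_i\mid x_i)=0$,
$$|E\{\psi_{\tau_k^0}(\varepsilon_i)\mid x_i\}|\le\tau^0_kg_i,\qquad E\{\psi_{\tau_k^0}^2(\varepsilon_i)\mid x_i\}\le(\tau^0_k)^2g_i .$$
Condition on all the covariates. The weights are then fixed and bounded by $K$, and the errors remain independent. When $\sum_{\mathcal J}g_i\le4L$, the conditional mean of each coordinate in (S.4) is at most $4K\tau^0_kL$ in absolute value. By (S.1) with $A=2K\tau_k^0$, the deviation from this mean is at most $6K\tau_k^0L$.

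The total failure probability is at most
$$2e^{-L}\{Mp^2+(M+1)(p+3)\}\le6Mp^2e^{-L}=\alpha.\qquad∎$$

Define
$$\mathcal B(\nu)=\{b:\operatorname{supp}(b)\subseteq S,\ \|b-\beta^*\|_\infty\le2\nu\}.$$
The next lemma is deterministic on $\mathcal E$, so its inputs may depend on the data in any way.

**Lemma 3.** *Suppose that $\mathcal E$ holds. Take a group of size $k$, a number $\nu'\ge0$, and a vector $b_m\in\mathcal B(\nu')$ for each site in the group. Let $\nu=a_k+\rho\nu'$, and let $b^{\mathbf d}$ be the average of $D_m\{b_m,\tau_k(\nu)\}$ over these sites. Then*
$$\|b^{\mathbf d}-\beta^*\|_\infty\le\nu\qquad\text{and}\qquad\mathcal T_\nu(b^{\mathbf d})\in\mathcal B(\nu).$$

*Proof.* Put $\lambda=2\nu'$ and $\tau=\tau_k(\nu)$. By (A3), $\nu\ge a_k+52Ks\mu\lambda$, which is equivalent to
$$\tau\ge\tau_k^0+2\lambda H_k. \tag{S.5}$$
For $i\in\mathcal I_m$, let $\delta_m=\beta^*-b_m$, $d_i=x_i^\top\delta_m$ and $\tilde d_i=\tilde x_i^\top\delta_m$. Then $|\tilde d_i|\le\lambda sR\le\lambda H_k$ and $|d_i-\tilde d_i|\le\lambda G_i$.

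With $\Delta_i=\psi_\tau(\varepsilon_i+d_i)-\psi_{\tau_k^0}(\varepsilon_i)-\tilde d_i$, we have
$$k(b^{\mathbf d}-\beta^*)=\sum_{i\in\mathcal J}\hat u_i\psi_{\tau_k^0}(\varepsilon_i)+\sum_{m:\,\mathcal I_m\subseteq\mathcal J}\Big(\sum_{i\in\mathcal I_m}\hat u_i\tilde x_i^\top-nI_p\Big)\delta_m+\sum_{i\in\mathcal J}\hat u_i\Delta_i. \tag{S.6}$$
The first term is bounded by (S.4). By the constraints in (2.1), the second has sup-norm at most $4K\mu ks\lambda=4K\lambda H_kL$.

For the third term, call $i$ *good* if $|\varepsilon_i|\le\tau_k^0$ and $G_i\le H_k$. For a good index, (S.5) gives $|\varepsilon_i+d_i|\le\tau$. Neither truncation is then active, and
$$|\Delta_i|=|d_i-\tilde d_i|\le\lambda\min(G_i,H_k).$$
By (S.3), at most $8L$ indices are not good, and each of them has $|\Delta_i|\le\tau+\tau_k^0+\lambda H_k\le2\tau$. Thus $\sum_{\mathcal J}|\Delta_i|\le4\lambda H_kL+16\tau L$.

Adding the three bounds and using (S.5) gives
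$$k\|b^{\mathbf d}-\beta^*\|_\infty\le KL(10\tau_k^0+8\lambda H_k+16\tau)\le26KL\tau=k\nu .$$
Thresholding at $\nu$ therefore removes every coordinate outside $S$, and it moves any coordinate by at most $\nu$. ∎

### S2. Proofs of Theorems 1 and 3

Work on $\mathcal E$, and fix a site $m$. Apply Lemma 3 to this site with $b_m=0$ and $\nu'=\|\beta^*\|_\infty/2$. Since $\|D_m(0,\tau)\|_\infty\le Kn^{-1}\sum_{\mathcal I_m}|y_i|$ for every $\tau$,
$$\|\beta^*\|_\infty\le Kn^{-1}\sum_{i\in\mathcal I_m}|y_i|+a_n+\|\beta^*\|_\infty/4 .$$
Hence $0\in\mathcal B(\nu)$ for the starting value $\nu$ of (2.3). By Lemma 3, each step of (2.3) preserves the relation $b\in\mathcal B(\nu)$. It follows that $\hat\beta_m\in\mathcal B(3a_n)$ for every $m$.

Lemma 3 for the whole sample, with $\nu'=3a_n$, now proves Theorem 1.

Repeating it gives $\|\tilde\beta^{\mathbf d[t]}-\beta^*\|_\infty\le\nu_t$ and $\tilde\beta^{[t]}\in\mathcal B(\nu_t)$ for all $t$. The recursion yields
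$$\nu_t\le\frac{a_N}{1-\rho}+3\rho^ta_n\le2a_N+3\rho^ta_n .$$
Finally, $a_n=M^{1-1/r}a_N$, so $\nu_t\le5a_N$ for $t\ge T$. This proves Theorem 3. ∎

### S3. Proofs of Theorems 2 and 4 and Corollary 1

On $\mathcal E$, the inputs $b_m$ lie in $\mathcal B(\nu')$, with $\nu'=3a_n$ in Theorem 2 and $\nu'=5a_N$ in Theorem 4. In both cases the growth condition says that
$$\eta:=K^{q'/2}s\mu\nu'\sqrt N\to0 .$$
It also implies $\mu\to0$, and hence $\log p=o(N)$.

*Part (a).* Let $Z_j=N^{-1}\sum_i\hat u_{ij}\varepsilon_i$. Use the decomposition (S.6) with untruncated residuals and errors, so that $\Delta_i=d_i-\tilde d_i$. On $\mathcal E$,
$$\max_j|\check\beta_j-\beta_j^*-Z_j|\le8Ks\mu\nu'+2K\nu'N^{-1}\sum_iG_i=O_p(Ks\mu\nu'), \tag{S.7}$$
where the last step is Markov's inequality. Since $K\le K^{q'/2}$, this is $o_p(N^{-1/2})$.

*Part (b).* We first bound $U_j=\sum_i\hat u_{ij}^2$ from below. By (S.2) with $A=R^q=n/L$, with probability tending to one, $\sum_{\mathcal I_m}|\tilde x_{ij}|^q\le4n$ for all $m$ and $j$. Suppose that this holds and that all the programs (2.1) are feasible. These events depend only on the covariates.

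Because $4K\mu\le1/2$, the $j$th constraint in (2.1) and Hölder's inequality give
$$N/2\le\sum_i\hat u_{ij}\tilde x_{ij}\le(K^{q'-2}U_j)^{1/q'}(4N)^{1/q}.$$
So, for a constant $c_0>0$ depending only on $q$, and for all $j$,
$$U_j\ge c_0NK^{2-q'},\qquad\frac{K^2}{U_j}\le\frac{K^{q'}}{c_0N}=\frac{(K\mu)^{q'}}{c_0ML}\to0. \tag{S.8}$$

Let $\mathrm{se}_j^2=N^{-2}\sum_i\hat u_{ij}^2E(\varepsilon_i^2\mid x_i)$, which is at least $\sigma_0^2U_j/N^2$. By (S.8),
$$Ks\mu\nu'/\min_j\mathrm{se}_j=O(\eta). \tag{S.9}$$
Given the covariates, $Z_j$ is a sum of independent centered variables. For any $c>0$, its Lindeberg ratio at level $c$ is at most $\sigma_0^{-2}\omega(c\sigma_0U_j^{1/2}/K)$, which tends to zero. Hence $Z_j/\mathrm{se}_j\xrightarrow{d}N(0,1)$.

Next we show that
$$U_j^{-1}\sum_i\hat u_{ij}^2\{\varepsilon_i^2-E(\varepsilon_i^2\mid x_i)\}=o_p(1). \tag{S.10}$$
Split $\varepsilon_i^2$ according to whether $|\varepsilon_i|\le c$. The bounded part contributes a conditional variance of at most $c^4K^2/U_j\to0$. The other part has conditional absolute mean at most $2\omega(c)$. Letting $c\to\infty$ proves (S.10).

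It remains to replace the errors by the residuals. We have $|d_i|\le2\nu'\sum_{l\in S}|x_{il}|$, and $E(\sum_{l\in S}|x_{il}|)^q\le s^q$ by Minkowski's inequality. As $q\le2$,
$$\max_j\Big|\widehat{\mathrm{se}}_j-\frac1N\Big(\sum_i\hat u_{ij}^2\varepsilon_i^2\Big)^{1/2}\Big|\le\frac KN\Big(\sum_i|d_i|^q\Big)^{1/q}=O_p(Ks\nu'N^{-1/q'})=O_p(Ks\mu\nu'). \tag{S.11}$$
By (S.9)–(S.11), $\widehat{\mathrm{se}}_j/\mathrm{se}_j\to1$ in probability. Together with (S.7) and (S.9), this proves (b).

*Part (c).* For fixed $K$, (S.8) gives $U_j\asymp N$ uniformly in $j$. In (S.10), the bounded part is $O_p(\sqrt{\log p/N})$ uniformly in $j$, by Hoeffding's inequality. The other part is at most a constant times $N^{-1}\sum_i\varepsilon_i^2I(|\varepsilon_i|>c)+\omega(c)$, which does not depend on $j$. With (S.11), this gives $\max_j|\widehat{\mathrm{se}}_j/\mathrm{se}_j-1|=o_p(1)$.

Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_iI(|\varepsilon_i|\le c)$ minus its conditional mean. Let $Z_j=Z_j'+Z_j''$ accordingly. The conditional variance of $Z_j'$ is at most $\mathrm{se}_j^2$. Since $\log p=o(N)$, Bernstein's inequality and a union bound give
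$$\max_j|Z'_j|/\mathrm{se}_j\le\{1+o_p(1)\}\sqrt{2\log p}.$$
Conditional symmetrization and the maximal inequality for Rademacher sums give
$$E\max_j|Z_j''|\le2K\{2\omega(c)\log(2p)/N\}^{1/2}.$$
Letting $c\to\infty$ and using (S.7) proves (c). ∎

*Proof of Corollary 1.* Let $V_j=E(u^*_{ij})^2$. By the Cauchy–Schwarz inequality and (A2)(i), $V_j\ge1$ and $\Omega_{jj}\ge1$. On $\mathcal E$, optimality in (2.1) gives $U_j\le\sum_i(u^*_{ij})^2$. This sum has mean $NV_j$ and variance at most $NK^2V_j$, and $K^2/N\to0$ by (S.8). Hence
$$N\,\widehat{\mathrm{se}}_j^{\,2}\le\{1+o_p(1)\}\sigma_\varepsilon^2V_j .$$

In case (i), $w_{ij}$ is admissible in Lemma 1, so $V_j\le Ew_{ij}^2=\Omega_{jj}$.

In case (ii), uniform integrability gives a constant $\kappa$ such that $\{E(x_i^\top v)^2\}^{1/2}\le\kappa E|x_i^\top v|$ for all $v$. With $u_0=\psi_{K/2}(w_{ij})$, it also gives $\gamma:=\{E(w_{ij}-u_0)^2\}^{1/2}\to0$. The functional
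$$x_i^\top v\mapsto E\{(w_{ij}-u_0)x_i^\top v\}$$
has norm at most $\kappa\gamma$ with respect to $L^1$. As in Lemma 1, it is represented by a function $u_1$ with $|u_1|\le\kappa\gamma$. Then $E\{(u_0+u_1)x_i\}=e_j$, and $|u_0+u_1|\le K$ for large $N$. Therefore $V_j^{1/2}\le\Omega_{jj}^{1/2}+\kappa\gamma$. ∎

### S4. Proof of Theorem 5

Both constructions put all the information in rare observations, a device used for mean estimation by Devroye et al. (2016).

Let $\theta$ be uniform on $\{1,\dots,J\}$, where $J\ge3$. Let $z_i$ be uniform on $\{-1,1\}^J$, and let $\zeta_i$ be Bernoulli with mean $\pi\le1/2$, all independent. Suppose that one observes $(z_i,\zeta_i,\zeta_iz_{i\theta})_{i\le N}$, together with any further variables independent of all these.

*Claim.* If $N\pi\le\frac18\log(J/\alpha)$, then every guess of $\theta$ is wrong with probability greater than $\alpha$.

Suppose first that $J\ge1/\alpha$, so that $N\pi\le\frac14\log J$. Given everything except $\theta$, the observations take at most $2^{\sum_i\zeta_i}$ values. The guess is therefore correct with probability at most
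$$E2^{\sum_i\zeta_i}/J\le e^{N\pi}/J\le J^{-3/4}<1/2 .$$
Suppose next that $J<1/\alpha$. Then all the $\zeta_i$ vanish with probability $(1-\pi)^N\ge e^{-2N\pi}>\sqrt\alpha$. On this event the guess is wrong with probability $1-1/J\ge2/3$. Since $\frac23\sqrt\alpha>\alpha$, the claim follows.

*Part (a).* Take $J=p$, $\pi=\log(p/\alpha)/(8N)$ and $A=\sigma(2\pi)^{-1/r}$. Let
$$x_i=z_i/K,\qquad y_i=A\zeta_iz_{i\theta}.$$
Given $\theta$, this is the linear model with $\beta^*=KA\pi e_\theta$ and $\varepsilon_i=A(\zeta_i-\pi)z_{i\theta}$. Condition (A1) holds because $E|\zeta_i-\pi|^r\le2\pi$. Condition (A2) holds because $E|z_i^\top v|\ge\|v\|_\infty$, by Jensen's inequality.

The candidate vectors are at mutual $\ell_\infty$ distance
$$KA\pi=2^{2/r-3}K\sigma\{\log(p/\alpha)/N\}^{1-1/r}\ge\tfrac14K\sigma\{\log(p/\alpha)/N\}^{1-1/r}.$$
An estimate whose error is less than half this distance identifies $\theta$. The claim proves (a).

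*Part (b).* Form $J=\lfloor p/s\rfloor$ disjoint blocks of $s$ coordinates. Take $\pi=\{4/(Ks)\}^{q'}\le1/4$ and $A=\pi^{-1/q}/2$, so that $A\pi s=2/K$. Let $\xi_{il}$ be further independent signs, and let $\bar\xi_{ib}$ be their average over block $b$. Set
$$x_{il}=\tfrac12(\xi_{il}-\bar\xi_{ib})+A\zeta_iz_{ib}\qquad\text{for }l\text{ in block }b,$$
and set $x_{il}=\xi_{il}$ outside the blocks. Each of the two summands has $L^q$ norm at most $1/2$, so (A2)(i) holds.

Let $\bar v_b$ be the average of a vector $v$ over block $b$, and let $l$ lie in that block. Jensen's inequality, applied once given $\xi_{il}$ and once given $(\zeta_i,z_{ib})$, yields
$$E|x_i^\top v|\ge\tfrac12|v_l-\bar v_b|,\qquad E|x_i^\top v|\ge A\pi s|\bar v_b|=2|\bar v_b|/K .$$
Thus $|v_l|\le(2+K/2)E|x_i^\top v|\le KE|x_i^\top v|$. Outside the blocks, $|v_l|\le E|x_i^\top v|$. So (A2)(ii) holds.

Let $\beta^*$ equal $2h$ on block $\theta$ and zero elsewhere, and let $\varepsilon_i=0$. Then $y_i=2hsA\zeta_iz_{i\theta}$, so the data are of the form in the claim. The assumption on $N$ is exactly $N\pi\le\frac18\log(J/\alpha)$. The candidates are at mutual $\ell_\infty$ distance $2h$, and the claim proves (b). ∎
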